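# A Short Proof of the Average Sensitivity Bound for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of clusters is informative only if it survives the loss of a typical data point. Hara et al. (2024) introduced a randomized divisive algorithm, SHC, and bounded its average sensitivity by $O(D(\lambda w_G/n+\log(nw_G)))$, also under shared randomness. Their argument compares output distributions term by term and requires a separate analysis of a custom sampler. We give one short, self-contained proof of both results, with the sharper bound $D(4+8\lambda w_G/n)$. The proof views each split as a contest between noisy scores and checks that a deletion rarely overturns the winner's lead. It also avoids an intermediate estimate of the original argument, which we show to be false.

## 1 Introduction

Hierarchical clustering summarizes a dataset by a tree of nested groups. Conclusions drawn from this tree should not depend on whether one particular observation was recorded. Average sensitivity (Varma and Yoshida, 2021) quantifies this dependence as the expected change in the output when a uniformly random point is deleted.

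Hara et al. (2024) designed the algorithm SHC to keep this quantity small. It splits each cluster around two centroids, which it draws by the exponential mechanism with parameter $\lambda$ so as to favor sparse cuts. Their main theorem (Theorem 5.3 there) bounds the average sensitivity by

$$O\big(D(\lambda w_G/n+\log(nw_G))\big), \tag{1}$$

where $n$ is the number of points, $D$ is the depth limit, and $w_G$ is the sum of the pairwise similarities. Their Theorem 6.1 gives the same bound when the two runs share their random bits. The argument passes through the utility guarantee of the exponential mechanism, five lemmas on sparsities and normalizing constants, an induction on earth mover's distances, and three further lemmas on a specially designed sampler.

In this work, we derive both theorems from two short lemmas and a sum over the tree. We implement the exponential mechanism by adding noise to the cost of each centroid pair and selecting the lowest score. The winner's lead is at most $t$ with probability at most $t$. To overturn this lead, a deletion must remove a centroid, raise the winner's score, or lower a rival's score. There are only two centroids. The other two effects are controlled by a single chain of inequalities: the winner's sparsity can rise only because a denominator shrinks, and a rival's can fall only because the edges of the deleted point disappear. Since the two runs use the same noise, shared randomness needs no additional argument.

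The proof yields explicit constants and removes the logarithm from (1). It also closes a gap. The original argument relies on a total variation bound for a single split, and that bound fails for equally spaced points on a line (Proposition 5.2).

## 2 Related Work

**Average Sensitivity** The notion goes back to Murai and Yoshida (2019) and Varma and Yoshida (2021). The closest work to ours is Hara et al. (2024), whose analysis of SHC is the only earlier one we know of. The algorithm and the distance between trees are theirs. We also retain two of their ideas: a surviving centroid pair induces the same cut after a deletion, and a changed split can be charged the size of its cluster, one level at a time. Li et al. (2025) studied hierarchical $k$-median clustering, with a different algorithm and distance. Their proof also compares the probabilities of the exponential mechanism term by term.

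**Sampling with Shared Noise** Implementing the exponential mechanism (McSherry and Talwar, 2007) by noisy scores is the classical Gumbel-max trick. Reusing the noise gives a well-known coupling; see Angel and Spinka (2019, Proposition 5) and Daliri et al. (2024). Ding et al. (2020) computed the distribution of the winner's lead, and Vukojevic et al. (2026) used the lead to prove stability of categorical sampling. Thus Lemma 3.1 below is known, and we prove it for completeness. Our contribution is to combine it with one-sided bounds on sparsity in Lemma 6.2.

## 3 Preliminaries

We abbreviate $U\setminus\{k\}$ to $U-k$. Symmetric difference is denoted by $\triangle$ and total variation distance by $d_{\mathrm{TV}}$.

### 3.1 Hierarchical Clustering

Fix a dataset $X=\{x_1,\dots,x_n\}$ in Euclidean space, with $n\ge2$. Each point has a name from a fixed countable ordered set, such as an ID or its binary encoding, and keeps that name when another point is deleted. We write the names as $V=\{1,\dots,n\}$.

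A *hierarchical clustering* of $U\subseteq V$ is a rooted tree whose leaves carry the parts of a partition of $U$, and in which every internal node has a left and a right child. It has at most $|U|-1$ internal nodes. The *address* of a node is the binary string describing the path to it from the root. We write $T_u$ for the set of points below address $u$ in the tree $T$, with $T_u=\emptyset$ if there is no such node.

### 3.2 Graph-Theoretic Notions

Given $\alpha\ge0$, let $G$ be the complete graph on $V$ with weights $w(i,j)=\exp(-\alpha\|x_i-x_j\|^2)$. Our upper bounds use only that the weights are nonnegative. For $k\in U\subseteq V$, put

$$w_U=\sum_{\{i,j\}\subseteq U,\ i\ne j}w(i,j),\qquad \deg_U(k)=\sum_{j\in U-k}w(k,j).$$

Then $\sum_{k\in U}\deg_U(k)=2w_U$. We write $w_G$ for $w_V$. If a cut has sides of sizes $a,b\ge1$ and its crossing edges have total weight $c$, its *sparsity* is $c/(ab)$. For a cut of $U$, we always have $ab\ge|U|-1$.

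### 3.3 Exponential Mechanism

Given finitely many candidates $P$ with real costs $z_P$, the exponential mechanism selects $P$ with probability $p_P=e^{-z_P}/\sum_Qe^{-z_Q}$.

Let the $\xi_P$ be independent exponential random variables of mean one, and give $P$ the *score* $z_P+\ln\xi_P$. The *winner* is the candidate with the lowest score; ties have probability zero and are ignored. The *lead* is the difference between the two lowest scores, or $\infty$ if there is only one candidate.

**Lemma 3.1.** *Candidate $P$ wins with probability $p_P$. Moreover, for every $t\ge0$,*

$$\Pr[\text{lead}\le t\mid P\text{ wins}]\le t.$$

The proof is a single integral, given in Appendix A.

## 4 Average Sensitivity of Hierarchical Clustering

This section recalls the definitions used by Hara et al. (2024).

### 4.1 Distance between Hierarchical Clusterings

Let $T$ and $T'$ be hierarchical clusterings of $V$ and $V-k$. An address $u$ is *charged* if

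$$T_{u0}\triangle T'_{u0}\not\subseteq\{k\}\qquad\text{or}\qquad T_{u1}\triangle T'_{u1}\not\subseteq\{k\}.$$

The distance $d_k(T,T')$ is the number of charged addresses; this is their recursive definition unrolled. A charged address is an internal node of at least one of the two trees.

### 4.2 Average Sensitivity

For a randomized algorithm $A$, let $A_\pi$ denote its execution with the random bit string $\pi$.

**Definition 4.1.** The *average sensitivity* of $A$ on $X$ is

$$\frac1n\sum_{k\in V}\min\mathbf E\,d_k(T,T'),$$

where the $k$-th minimum is over couplings $(T,T')$ of $A(X)$ and $A(X\setminus\{x_k\})$. The *average sensitivity under shared randomness* is

$$\frac1n\sum_{k\in V}\mathbf E_\pi\,d_k\big(A_\pi(X),A_\pi(X\setminus\{x_k\})\big).$$

Sharing $\pi$ is one particular coupling, so the first quantity is at most the second.

## 5 Stable-on-Average Hierarchical Clustering

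### 5.1 Algorithm Description

A pair of *centroids* $P=\{i,j\}\subseteq U$ with $i<j$ cuts $U$ into the left side

$$\{i\}\cup\{v\in U\setminus P:w(i,v)>w(j,v)\}$$

and its complement, the right side. Let $\phi_U(P)$ be the sparsity of this cut. Each side contains exactly one centroid, and the side taken by a point does not depend on $U$. (We place the centroids explicitly only to cover $\alpha=0$ and coincident points, where the original rule gives sparsity $0/0$.)

The subroutine SSC draws a pair $P\subseteq U$ with probability proportional to $e^{-\lambda\phi_U(P)}$ and returns its left side. The algorithm $\mathrm{SHC}(X,\alpha,\lambda,D)$ starts with $U=V$ at depth $0$. If $|U|=1$ or the depth is $D$, it makes $U$ a leaf. Otherwise it splits $U$ by SSC and recurses on both sides with fresh randomness.

### 5.2 Theoretical Properties

The following is the main theorem of Hara et al. (2024) in a sharper form.

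**Theorem 5.1.** *For all $\alpha,\lambda\ge0$ and all integers $D\ge0$, the average sensitivity of $\mathrm{SHC}(X,\alpha,\lambda,D)$ is at most*

$$D\left(4+\frac{8\lambda w_G}{n}\right).$$

This implies (1). As usual, the logarithm in (1) is understood to be at least a positive constant, since otherwise the expression could be negative. We obtain Theorem 5.1 from its shared-randomness version in Section 6.

The original route to (1) goes through the second assertion of Theorem 5.2 in Hara et al. (2024). With $\phi_G^*=\min_P\phi_V(P)$, it reads

$$\frac1n\sum_{k\in V}d_{\mathrm{TV}}\big(\mathrm{SSC}(V),\mathrm{SSC}(V-k)\big)=O\left(\frac{\lambda\phi_G^*+\log(nw_G)}{n}\right). \tag{2}$$

The proof of their Lemma B.2 applies $e^y-1\le(e-1)y$, which is valid on $[0,1]$, to $y=\lambda(\phi_V(P)-\phi_{V-k}(P))$, which can exceed $1$. In fact, (2) does not hold in general.

**Proposition 5.2.** *Let $n\ge8$ be a multiple of $4$, $X=\{1,\dots,n\}\subset\mathbb R$, $\alpha=1$, and $\lambda=3n^2\ln n$. The right side of (2) is $O((\log n)/n)$, but the left side is at least $\frac12-\frac5{2n}$. This remains true if $k$ is erased from the output of $\mathrm{SSC}(V)$ before the comparison.*

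The proof is in Appendix C, and no other result here depends on it.

## 6 Stable-on-Average Hierarchical Clustering under Shared Randomness

We use $\pi$ to specify independent mean-one exponential variables $\xi_{d,P}$, one for each depth $d$ and each pair $P$ of possible names. There are countably many, so each can be assigned its own fixed subsequence of bits. As in Hara et al. (2024), we allow exact sampling of real numbers.

Our version of their algorithm SHC-SR runs like SHC, but splits a set $U$ at depth $d$ by the pair

$$\operatorname*{arg\,min}_{P\subseteq U,\ |P|=2}\ \big(\lambda\phi_U(P)+\ln\xi_{d,P}\big). \tag{3}$$

**Theorem 6.1.** *For all $\alpha,\lambda\ge0$ and all integers $D\ge0$:*

- *SHC-SR and SHC have the same output distribution on every dataset.*
- *The average sensitivity of SHC-SR under shared randomness is at most $D(4+8\lambda w_G/n)$.*

The proof rests on an estimate for one split. For $|U|\ge2$, call $k\in U$ *critical* if the winner of (3) on $U$ is not the winner on $U-k$. In particular, the two winning centroids are critical. Let $K_d(U)$ be the set of critical points.

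**Lemma 6.2.** *For every depth $d$ and every fixed $U\subseteq V$ with $|U|\ge2$,*

$$\mathbf E\,|K_d(U)|\le2+\frac{4\lambda w_U}{|U|-1}.$$

The lemma also gives a valid substitute for (2): once $k$ is erased from the output of $\mathrm{SSC}(V)$, the left side of (2) is at most $\frac1n\big(2+\frac{4\lambda w_G}{n-1}\big)$. Appendix B proves the lemma and both theorems.

## 7 Conclusions

We proved that SHC has average sensitivity at most $D(4+8\lambda w_G/n)$, and that its implementation by noisy scores satisfies the same bound under shared randomness. Tracking the winner's lead replaces the comparison of normalizing constants, the utility analysis, and the custom sampler. It also shows that the main theorems of Hara et al. (2024) hold despite the failure of (2).

## References

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

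Z. Ding et al. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592, 2020.

S. Hara et al. Average sensitivity of hierarchical clustering. Manuscript, 2024.

S. Li, W. He, R. Bai, and P. Peng. Average sensitivity of hierarchical $k$-median clustering. In *ICML*, PMLR 267:34528–34548, 2025.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. Murai and Y. Yoshida. Sensitivity analysis of centralities on unweighted networks. In *WWW*, 2019.

N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In *SODA*, 2021.

M. Vukojevic, E. Nielsen, V. Lachi, A. Passerini, and G. Iacca. Evolutionary one-step generators: Fast and diverse sampling for discrete design. arXiv:2610.08367, 2026.

## A Proof of Lemma 3.1

*Proof of Lemma 3.1.* Candidate $P$ wins with lead greater than $t$ exactly when $\xi_Q>\xi_Pe^tp_Q/p_P$ for all $Q\ne P$. Conditioning on $\xi_P=s$, we find that this event has probability

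$$\int_0^\infty e^{-s}\,e^{-se^t(1-p_P)/p_P}\,ds=\frac{p_P}{p_P+e^t(1-p_P)}.$$

This equals $p_P$ at $t=0$, and it is at least $e^{-t}p_P\ge(1-t)p_P$ for all $t\ge0$. $\square$

## B Proofs of Section 6

### B.1 Proof of Lemma 6.2

*Proof of Lemma 6.2.* Let $m=|U|$, and condition on the winner on $U$ being $P$. Take $k\in U$ and any pair $Q\subseteq U-k$. Suppose that the cut of $U$ by $Q$ has weight $c$, with $a=a_Q(k)$ points on the side of $k$ and $b$ points on the other side. The side of $k$ also contains a centroid, so $a\ge2$. Deleting $k$ leaves a cut of weight between $c-\deg_U(k)$ and $c$, with sides of sizes $a-1$ and $b$. Since $ab\ge m-1$,

$$\phi_U(Q)-\frac{\deg_U(k)}{m-1}\ \le\ \frac{c-\deg_U(k)}{ab}\ \le\ \phi_{U-k}(Q)\ \le\ \frac{c}{(a-1)b}\ =\ \phi_U(Q)+\frac{\phi_U(Q)}{a-1}.$$

Apply the upper bound to $P$ and the lower bound to its rivals. A point $k\notin P$ can then be critical only if the lead on $U$ is at most

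$$t_k=\lambda\left(\frac{\phi_U(P)}{a_P(k)-1}+\frac{\deg_U(k)}{m-1}\right).$$

Given $P$, the number $t_k$ is deterministic. By Lemma 3.1, this event therefore has conditional probability at most $t_k$.

A side of size $a$ has $a-1$ points outside $P$, so $\sum_{k\in U\setminus P}1/(a_P(k)-1)\le2$. The degrees sum to $2w_U$, and $\phi_U(P)\le w_U/(m-1)$. Counting the two centroids separately, we get

$$\mathbf E\big[\,|K_d(U)|\ \big|\ P\text{ wins}\big]\le2+\sum_{k\in U\setminus P}t_k\le2+\lambda\left(2\phi_U(P)+\frac{2w_U}{m-1}\right)\le2+\frac{4\lambda w_U}{m-1}.$$

Averaging over $P$ proves the lemma. $\square$

### B.2 Proof of Theorems 6.1 and 5.1

*Proof of Theorem 6.1.* Let $\mathcal U_d$ be the family of sets split at depth $d$ in the run on $V$. These sets are disjoint and depend only on the noise at smaller depths. Conditioned on that noise, their splits thus use disjoint families of fresh variables. By Lemma 3.1, the splits are independent and distributed as in SSC. This proves the first claim.

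Now fix the noise, and let $T$ and $T^{(k)}$ be the outputs on $V$ and $V-k$. Follow $k$ down from the root. Suppose that, at the same address, the two runs hold $U\in\mathcal U_d$ and $U-k$. If $k\notin K_d(U)$, they choose the same centroids, so this address is not charged. The children on the side away from $k$ are equal and receive identical subtrees, while the other two children again differ only by $k$.

If this continues down to a leaf, nothing is charged. Otherwise we reach a set $U\in\mathcal U_d$ with $k\in K_d(U)$. Every charged address is then an internal node of one of the subtrees on $U$ and $U-k$, and there are at most $2(|U|-1)$ such nodes. Summing over $k$ gives

$$\sum_{k\in V}d_k(T,T^{(k)})\le\sum_{d=0}^{D-1}\sum_{U\in\mathcal U_d}2(|U|-1)\,|K_d(U)|.$$

Conditioned on the noise at depths less than $d$, Lemma 6.2 bounds the expectation of the inner sum by

$$\sum_{U\in\mathcal U_d}\big(4|U|+8\lambda w_U\big)\le4n+8\lambda w_G,$$

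where the inequality uses disjointness. Summing over the $D$ depths and dividing by $n$ proves the second claim. $\square$

*Proof of Theorem 5.1.* By the first claim of Theorem 6.1, $(T,T^{(k)})$ is a coupling of the outputs of SHC on $X$ and $X\setminus\{x_k\}$. The second claim gives the bound. $\square$

**Remark.** The pseudocode of Hara et al. (2024) can also be read as discarding the sets that reach depth $D$, or as comparing families of leaves in place of the points they contain. Under these readings, the only further addresses that can be charged are the at most $D$ internal nodes passed while following $k$. Both theorems then hold with $5$ in place of $4$, which still implies (1).

## C Proof of Proposition 5.2

*Proof of Proposition 5.2.* On the line, the left side of $\{i,j\}$ consists of the points smaller than $(i+j)/2$. The pair $\{n/2,n/2+1\}$ bisects $V$ with cut weight at most $\sum_{r\ge1}re^{-r^2}<1$. Hence $\lambda\phi_G^*\le12\ln n$. Since $1\le w_G\le n^2$, the right side of (2) is $O((\log n)/n)$.

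Now delete a point $k$ with $n/4<k\le3n/4$. The pair $\{k-1,k+1\}$ has left side $L_k=\{1,\dots,k-1\}$. Both of its sides have at least $n/4$ points, and its cut weight is at most $\sum_{r\ge2}(r-1)e^{-r^2}<0.02$. Its sparsity is therefore less than $0.32/n^2$.

Any pair in $V-k$ with a different left side separates two consecutive integers, so its sparsity is at least $4/(en^2)>1.4/n^2$. Such a pair is drawn with probability at most $e^{-\lambda/n^2}=n^{-3}$. There are fewer than $n^2$ pairs, and thus

$$\Pr[\mathrm{SSC}(V-k)=L_k]\ge1-\frac1n.$$

Let $S=\mathrm{SSC}(V)$. Each of the events $S=L_k$ and $S-k=L_k$ forces $|S|\in\{k-1,k\}$. Whether or not $k$ is erased from $S$, the $k$-th total variation distance in (2) is therefore at least

$$1-\frac1n-\Pr\big[|S|\in\{k-1,k\}\big].$$

The last probabilities sum to at most $2$ over all $k$. Summing over the $n/2$ chosen values of $k$ gives at least $n/2-5/2$, and dividing by $n$ completes the proof. $\square$
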